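# Two Tasks Are Easier Than Three: Tight Query Complexity of Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned-MTL replaces the matrix of task gradients by a multiple of its polar factor and passes the resulting aligned gradient to an optimizer. We determine how many aligned gradients the best deterministic, dimension-free optimizer needs to find an $\varepsilon$-stationary point of the average of nonnegative, smooth, possibly nonconvex losses. The optimizer also sees the Gram matrix of the task gradients, and loss evaluations are not counted. For two tasks the answer is $\Theta(\varepsilon^{-3})$. It is attained by a new momentum method that uses logarithmically many loss evaluations per aligned gradient. This acceleration is specific to two tasks: three already require $\Theta(\varepsilon^{-4})$. For small $\varepsilon$, both bounds are tight up to absolute constants in the smoothness, the initial loss and the dissimilarity of the task gradients. In particular, no optimizer in this model recovers the $\varepsilon^{-2}$ rate of gradient descent.

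## 1. Introduction

Many multi-task learning (MTL) methods modify the task gradients before an optimizer uses them. Aligned-MTL, proposed by Senushkin et al. [12], makes all singular values of the gradient matrix equal. The modified gradients are then orthogonal and of equal length, so they neither conflict nor dominate one another. The main theorem of [12] states that descent along their average reaches a stationary point of the average loss, at the rate of gradient descent.

The proof in [12] assumes that the condition number of the gradient matrix stays bounded. For linearly independent gradients, this fails near any stationary point where the tasks disagree. Without the assumption, the theorem is false even for two quadratics (Sec. 3.2). One may hope to repair it with another scale, a line search or momentum. We ask what the best such repair can achieve.

We study deterministic, dimension-free optimizers that receive the aligned gradient and the Gram matrix and may evaluate the losses without charge. Let the losses be nonnegative with $\Lambda$-Lipschitz gradients, and let their initial average be at most $\Delta$. Put $N=\Lambda\Delta/\varepsilon^2$. For large $N$, the optimal number of aligned gradients is as follows.

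| Tasks | Aligned gradients | Optimal method |
|---|---|---|
| one | $\Theta(N)$ [2] | gradient descent |
| two | $\Theta(N^{3/2})$ | Algorithm 1 |
| three or more | $\Theta(N^2)$ | rescaled aligned descent |

Our main contribution is the two-task row. The aligned gradient can be almost orthogonal to the true gradient, so the usual one-step analysis gives only $O(N^2)$. With two tasks, however, the missing component lies along a single slowly changing vector, which an optimizer can learn from its failed steps. We prove that the resulting rate is optimal and that a third task removes the advantage. We also determine how both rates improve when the task gradients are similar.

## 2. Related Work

Gradient manipulation methods include MGDA [11], PCGrad [13] and CAGrad [8]. Quinton and Rey [10] showed that the Aligned-MTL update can conflict with an individual task gradient. Hu, Ho and Yu [6] derive rates for many aggregation rules from an angle condition on the update. Our upper bound for three or more tasks is an application of that classical argument. These works analyze particular update rules, whereas our lower bounds cover all deterministic, dimension-free optimizers placed after the alignment.

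Carmon et al. [2] proved that $\Theta(\varepsilon^{-2})$ exact gradients are needed to find a stationary point. We use a variant of their chain function and their rotation argument. For stochastic gradients, Arjevani et al. [1] proved an $\varepsilon^{-4}$ lower bound, and an $\varepsilon^{-3}$ bound under mean-squared smoothness that SPIDER [4] attains. We borrow their idea of delaying progress at every link of a chain. Their delay comes from noise designed separately from the objective. Our oracle is deterministic and fixed by the losses, so the losses themselves must cause the delay.

Our two-task method improves its direction using a point on a failed step. This idea comes from Goldstein-type methods in nonsmooth optimization [5, 14], and the bisection that finds the point appears in [3, 7]. The growth estimate for the direction is the perceptron argument [9]. The new ingredients are a decomposition of the two-task gradient and a potential that lets the direction be reused after the iterate moves.

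## 3. Multi-Task Learning

### 3.1. Notation

There are $T$ losses $\mathcal L_i:\mathbb R^D\to\mathbb R$ with gradients $g_i$, and $G=[g_1,\dots,g_T]$. As in the formulation of [12], the weights are $w_i=1/T$. The objective is $\mathcal L_0=\sum_i w_i\mathcal L_i$, with gradient $g_0=Gw$.

For a reduced singular value decomposition $G=U\Sigma V^\top$, write $\operatorname{pol}(G)=UV^\top$, and let $\sigma_{\min}$ be the smallest nonzero singular value. The *aligned gradient* is
$$\hat g_0=\sigma_{\min}(G)\operatorname{pol}(G)\,w,$$
or zero if $G=0$. It is convenient to normalize:
$$A=G/\sqrt T,\qquad u=(1,\dots,1)^\top/\sqrt T,\qquad d=\operatorname{pol}(A)u,\qquad S=(AA^\top)^{1/2}.$$
Then $\|d\|\le1$ and, with $S^+$ the pseudoinverse,
$$\hat g_0=\sigma_{\min}(A)d,\qquad g_0=Sd,\qquad d=S^+g_0,\qquad \langle g_0,d\rangle=u^\top(A^\top A)^{1/2}u. \tag{1}$$
For $T=2$, put $h=(g_1-g_2)/2$. An orthogonal change of the task basis shows that $d$ is the first column of $\operatorname{pol}[g_0,h]$.

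### 3.2. Challenges

For two linearly independent gradients, the condition number of $G$ is at least $\|h\|/\|g_0\|$. It therefore diverges as $g_0\to0$ while the tasks disagree. The scale $\sigma_{\min}$ can also vanish far from the optimum.

**Proposition 1.** *Let $\mathcal L_{1,2}(x,y)=\frac12((x\pm1)^2+y^2)$, so that $\Lambda=1$. Start Aligned-MTL at $x_0\ne0$, $y_0>0$, with any step sizes in $(0,1]$. Every iterate satisfies $\|g_0\|\ge|x_0|/(1+y_0)$.*

The variant Aligned-MTL-UB [12] aligns the gradients $Z$ with respect to a shared representation. For a linear encoder $H=J^\top\theta$, its update is a positive multiple of $J\operatorname{pol}(Z)w$. Here no choice of step sizes or momentum helps.

**Proposition 2.** *Let $J\in\mathbb R^{2\times2}$ be invertible and not a multiple of an orthogonal matrix. There are two bounded nonnegative losses with Lipschitz gradients such that every Aligned-MTL-UB update lies on one fixed line through the origin, and $\|g_0\|$ is bounded away from zero on that line.*

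Both propositions are proved in App. C.

## 4. Query Complexity

Let $\mathcal P_T(\Lambda,\Delta,B)$ consist of the problems, in any dimension, whose $T$ losses are nonnegative, have $\Lambda$-Lipschitz gradients, and satisfy
$$\mathcal L_0(0)\le\Delta,\qquad \frac1T\sum_{i=1}^T\|g_i(\theta)-g_0(\theta)\|^2\le B^2\quad\text{for all }\theta.$$
We call $B$ the *dissimilarity bound*. The value $B=\infty$ is allowed.

A *loss query* at $\theta$ returns all $\mathcal L_i(\theta)$. An *aligned query* also returns $\hat g_0(\theta)$ and $G(\theta)^\top G(\theta)$. An optimizer knows $T,\Lambda,\Delta,B,\varepsilon$ and may query arbitrary points.

**Definition 1.** *The complexity $Q_T$ is the least $n$ with the following property. For some finite $n'$, a deterministic optimizer returns a point with $\|g_0\|\le\varepsilon$ on every problem in $\mathcal P_T(\Lambda,\Delta,B)$, using at most $n$ aligned queries and $n'$ loss queries. Neither $n$ nor $n'$ may depend on the dimension.*

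The bounds are expressed through
$$N=\frac{\Lambda\Delta}{\varepsilon^2},\qquad K=1+\min\Big\{\frac B\varepsilon,\sqrt{2N}\Big\}.$$

**Theorem 1.** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $B\in[0,\infty]$,*
$$Q_2=\Theta(NK),\qquad Q_T=\Theta(NK^2)\quad(T\ge3).$$
*The implied constants are absolute.*

Taking $B=\infty$ gives the table in Sec. 1. For $\varepsilon\le B\le\sqrt{\Lambda\Delta}$, the two complexities are $\Theta(\Lambda\Delta B/\varepsilon^3)$ and $\Theta(\Lambda\Delta B^2/\varepsilon^4)$. Theorem 1 follows from Theorems 2 and 3 below.

## 5. Optimal Methods

By rescaling the parameters and the losses, we assume in this section that $\Lambda=\varepsilon=1$. Both methods stop as soon as an aligned query shows that $\|g_0\|\le1$.

### 5.1. Rescaled Aligned Descent

For any number of tasks, we change only the scale of the update:
$$\theta\leftarrow\theta-\langle g_0,d\rangle\,d. \tag{2}$$
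By (1), this step can be computed from one aligned query.

### 5.2. Momentum for Two Tasks

At a point with $\|g_0\|>1$, put $\bar d=d/\|d\|$. Call the point *easy* if $\langle g_0,\bar d\rangle\ge\frac12$, and *hard* otherwise. At a hard point, put $s=\operatorname{sign}\langle g_0,h\rangle$. An aligned query determines these quantities.

At a hard point, $g_0$ is a positive combination of $d$ and $sh$ (Lemma 1). We maintain a momentum vector $m$ and a certified lower bound $c$ on $\langle h,m\rangle$. If a step along $-sm$ fails, it exposes either an easy point or an aligned gradient at an obtuse angle to $sm$. Averaging the latter into $m$ increases $c$.

> **Algorithm 1.** Set $\theta=0$, $m=0$, $c=0$ and $r=\frac18$. Repeat:
>
> 1. Make an aligned query at $\theta$. If $\theta$ is easy, set $\xi=\theta$ and go to step 5.
> 2. Set $s=s(\theta)$. If $c<\frac12$, set $m\leftarrow s\,d(\theta)$ and $c\leftarrow\frac12$.
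> 3. If $\mathcal L_0(\theta-rsm)\le\mathcal L_0(\theta)-\frac{rc}{4K}$, set $\theta\leftarrow\theta-rsm$ and $c\leftarrow c-r$, and begin the next iteration.
> 4. Bisect $[0,r]$ a total of $\lceil\log_2K\rceil$ times, keeping the half on which $t\mapsto\mathcal L_0(\theta-tsm)$ has the larger increment. With $t$ the final left endpoint, make an aligned query at $\xi=\theta-tsm$.
> 5. If $\xi$ is easy, set $\theta\leftarrow\theta-r\bar d(\xi)$ and $c\leftarrow c-r$. Otherwise set
> $$m\leftarrow\frac{cm+\frac12s\,d(\xi)}{\sqrt{c^2+1/4}},\qquad c\leftarrow\sqrt{c^2+1/4}.$$

### 5.3. Convergence Analysis

**Theorem 2.** *On $\mathcal P_T(\Lambda,\Delta,B)$, iteration (2), started at the origin, stops within $2NK^2+1$ aligned queries. For $T=2$, Algorithm 1 stops within $256NK+16K^2+2$ aligned queries and makes at most $1+\lceil\log_2K\rceil$ loss queries per iteration.*

Since $K\le1+\sqrt{2N}$, the second bound is $O(NK)$ for $N\ge1$. The proof is in App. A.

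## 6. Lower Bounds

**Theorem 3.** *For $N\ge N_0$, we have $Q_2=\Omega(NK)$, and $Q_T=\Omega(NK^2)$ for $T\ge3$, with absolute constants.*

The hard problems have two levels. An outer function leads through a sequence of *rooms*. To discover the exit from a room, the optimizer must uncover half the coordinates of an inner chain, one per query.

The slope of the average loss along an inner chain is much smaller than $\varepsilon$. The true gradient nevertheless exceeds $\varepsilon$, because it has a component along a hidden coordinate. A small perturbation of the losses cancels this component exactly in the aligned gradient. The optimizer is thus given no direction along which the loss decreases quickly.

With two tasks, the available loss pays for about $N/K$ rooms with $K^2$ coordinates each. With three, it pays for about $N/K^2$ rooms with $K^4$ coordinates each. The proof is in App. B.

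**Remark.** The hard problems reveal their coordinates in a fixed order. The bounds therefore also hold for randomized methods that start at the origin and change only coordinates that were nonzero in an earlier aligned gradient. This includes Adam with arbitrary step sizes.

## 7. Discussion

Our results measure the information lost in forming the aligned gradient. An optimizer that also reads $g_0$ needs only $O(N)$ queries. The results concern stationarity and do not contradict the empirical gains reported in [12].

The hard problems are nonconvex and high-dimensional, and their gradient matrices are badly conditioned. We do not determine the complexity for convex losses, for bounded condition numbers, for nonuniform weights, or for unrestricted randomized optimizers. If loss queries are charged too, a factor of $\log K$ separates our two-task bounds.

## 8. Conclusion

For deterministic, dimension-free optimizers on smooth nonnegative losses, alignment raises the number of gradient queries from order $\varepsilon^{-2}$ to $\varepsilon^{-3}$ with two tasks, and to $\varepsilon^{-4}$ with three. A momentum method is optimal in the first case. In the second, correcting the scale of the update is already optimal.

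## A. Convergence Analysis

**Synopsis.** We describe the geometry at hard points and then show that every iteration of Algorithm 1 decreases a potential. Throughout, $\Lambda=\varepsilon=1$, so $\Delta=N$.

**Lemma 1.** *Let $T=2$. At a hard point, $\|d\|=1$ and:*

*(a) $s\langle h,d\rangle>\sqrt3/2$.*

*(b) $g_0=\lambda sh+\sigma d$, with $\sigma>0$ and $\lambda>\sqrt3/(2\|h\|)$.*

*(c) Every hard point within distance $1/8$ has the same sign $s$.*

**Proof.** If $G$ had rank one, then $\bar d=g_0/\|g_0\|$ and the point would be easy. Hence there is a polar decomposition
$$[g_0,h]=[d,q]\begin{pmatrix}\alpha_1&\alpha_2\\ \alpha_2&\alpha_3\end{pmatrix},$$
with $d,q$ orthonormal and the last matrix positive definite. We have $\alpha_1<\frac12$ and $\alpha_1^2+\alpha_2^2>1$, so $|\alpha_2|>\sqrt3/2$. Since $\langle g_0,h\rangle=\alpha_2(\alpha_1+\alpha_3)$, the sign of $\alpha_2=\langle h,d\rangle$ is $s$. This proves (a).

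Part (b) follows from $\alpha_3\le\|h\|$ and
$$g_0=\frac{\alpha_2}{\alpha_3}h+\Big(\alpha_1-\frac{\alpha_2^2}{\alpha_3}\Big)d.$$

In the basis $(d,sq)$ we have $g_0=(\alpha_1,|\alpha_2|)$ and $sh=(|\alpha_2|,\alpha_3)$, where
$$0<\frac{|\alpha_2|}{\alpha_3}<\frac{\alpha_1}{|\alpha_2|}<\frac1{\sqrt3}.$$
Thus $\|h\|>\|g_0\|>1$, and the angle between $g_0$ and $sh$ is below $30^\circ$. Both vectors are 1-Lipschitz in $\theta$. Within distance $1/8$, each turns by at most $\arcsin\frac18<8^\circ$. The angle stays acute, which proves (c). ∎

**Proof of Theorem 2.** A nonnegative function with 1-Lipschitz gradient satisfies $\|g_i\|^2\le2\mathcal L_i$. Wherever $\mathcal L_0\le N$, it follows that
$$\frac1T\sum_i\|g_i-g_0\|^2\le\min\{B^2,2N\}=(K-1)^2. \tag{3}$$

*Rescaled descent.* By (3), $\|S\|\le\|A\|_F\le\|g_0\|+K-1$. When $\|g_0\|>1$,
$$\langle g_0,d\rangle=d^\top Sd\ge\frac{\|Sd\|^2}{\|S\|}\ge\frac1K.$$
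By smoothness, step (2) decreases $\mathcal L_0$ by at least $\frac12\langle g_0,d\rangle^2\ge1/(2K^2)$. There are therefore at most $2NK^2$ steps.

*Algorithm 1.* We prove by induction that
$$\mathcal L_0(\theta)\le N,\qquad \|m\|\le1,\qquad \langle h(\theta),m\rangle\ge c. \tag{4}$$
Together with (3), these imply $c\le K$ and $\|h\|\le K$ at every queried point. Put $c_+=\max\{c,0\}$ and
$$\Phi=\mathcal L_0(\theta)-\frac{c_+^2}{16K}.$$

Step 2 preserves (4) by Lemma 1(a), and it does not increase $\Phi$. A move of length at most $r$ changes $\langle h,m\rangle$ by at most $r$, so the update $c\leftarrow c-r$ preserves the last inequality in (4). That update reduces $c_+^2$ by at most $2rc_+$. A completed iteration ends in one of three ways.

*Case 1: step 3 succeeds.* The loss decreases. Since $c\ge\frac12$, the potential drops by at least
$$\frac{rc}{4K}-\frac{2rc}{16K}\ge\frac1{128K}.$$

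*Case 2: $\xi$ is easy.* Since $\|\xi-\theta\|\le r$, we have $\langle g_0(\theta),\bar d(\xi)\rangle\ge\frac38$. The loss drops by at least $\frac38r-\frac12r^2=\frac5{128}$. The potential drops by at least $\frac5{128}-\frac1{64}\ge\frac1{128K}$.

*Case 3: $\xi$ is hard.* The function $t\mapsto\mathcal L_0(\theta-tsm)$ has mean slope greater than $-c/(4K)$ on $[0,r]$, and hence on the final interval of the bisection. Its derivative is 1-Lipschitz, and that interval has length at most $r/K\le c/(4K)$. Therefore
$$\langle g_0(\xi),sm\rangle<\frac c{2K}.$$
By Lemma 1(c), $s(\xi)=s$. Also $\langle h(\xi),m\rangle\ge c-r\ge\frac34c$. Lemma 1(b) now gives
$$\langle g_0(\xi),sm\rangle\ge\frac{3\sqrt3}{8}\cdot\frac cK+\sigma\langle s\,d(\xi),m\rangle.$$
Since $3\sqrt3/8>\frac12$, the two inequalities force $\langle s\,d(\xi),m\rangle<0$. The new momentum thus has norm at most one.

Lemma 1(a) gives $\langle h(\theta),s\,d(\xi)\rangle\ge\sqrt3/2-r>\frac12$. The inner product of $h(\theta)$ with the new momentum is therefore at least $\sqrt{c^2+1/4}$. This preserves (4), and $\Phi$ drops by $1/(64K)$.

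Initially $\Phi\le N$, and always $\Phi\ge-K/16$. At most $128NK+8K^2$ iterations are completed. Each iteration, including the final one, makes at most two aligned queries. ∎

## B. Lower Bounds

**Synopsis.** Lemma 2 reduces the lower bound to finding a long chain of subspaces. Lemma 3 builds the rooms, and Lemma 4 hides a coordinate from the aligned gradient. We then combine them for two and for three tasks.

### B.1. Chains

A *chain of length $\ell$ at level $\varepsilon$* is a sequence of subspaces $V_0\subset\dots\subset V_\ell$ such that
$$\hat g_0(\theta)\in V_{t+1}\quad\text{and}\quad\|g_0(\theta)\|>\varepsilon\qquad\text{for all }\theta\in V_t,\ t<\ell.$$
The following is the rotation argument of [2], adapted to our queries.

**Lemma 2.** *If a problem in $\mathcal P_T(\Lambda,\Delta,B)$ has such a chain, then $Q_T\ge\ell$.*

**Proof.** Consider an optimizer with budgets $n<\ell$ and $n'$. We give it the losses $\mathcal L_i(O^\top\theta)$, where $O:\mathbb R^D\to\mathbb R^{D+n+n'+1}$ is a linear isometry chosen during the run. These losses belong to the same class. Their Gram matrix is the original one at $O^\top\theta$, and their aligned gradient is $O\hat g_0(O^\top\theta)$.

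Initially, fix $O$ on $V_0$. When the $(t+1)$-st aligned query arrives, extend $O$ from $V_t$ to $V_{t+1}$. Choose the images of the new orthonormal basis vectors orthogonal to $OV_t$ and to all queries so far, including the current one. At the end, complete $O$ in the same way, treating the output as one more query. The dimension is large enough for these choices.

A query made after exactly $t$ aligned answers has $O^\top\theta\in V_t$. This vector is determined by the part of $O$ already fixed, so every answer is well defined and agrees with the final problem. The output has $O^\top\theta\in V_n$, where the gradient norm exceeds $\varepsilon$. ∎

### B.2. Rooms

Call a function *tame* if its absolute value, its gradient norm and the Lipschitz constant of its gradient are bounded by absolute constants.

Fix $M\ge1$ and an even $k\ge2$. The variables are $p\in\mathbb R^M$ and $y^0,\dots,y^{M-1}\in\mathbb R^k$. For $0\le j\le M$, let $o_j\in\mathbb R^M$ consist of $j$ ones followed by zeros. For $j<M$, *room $j$* is the set $\|p-o_j\|\le\frac14$.

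Let $\ell=Mk/2$. For $t=jk/2+i$ with $0\le j<M$ and $0\le i<k/2$, let $W_t$ be the span of the coordinates
$$p_1,\dots,p_j,\qquad y^0,\dots,y^{j-1},\qquad y^j_1,\dots,y^j_i.$$
Let $W_\ell$ be the whole space. Note that $p_M=0$ on $W_t$ for $t<\ell$.

**Lemma 3.** *There are an absolute constant $\tau\in(0,\frac14]$ and functions $X(p,y)$, $Y(p,y)$ and $\beta(p)\in[0,1]$ with the following properties, where $\gamma=\tau/(4\sqrt k)$.*

*(a) $Y$ and $\beta$ are tame, and $\beta=0$ outside the rooms. The gradient of $X$ is $O(1)$-Lipschitz, $X(0)\le O(M)$ and $\inf X\ge-O(M)$.*

*(b) In every room, $\nabla X=\nabla Y$ and $\|\nabla X\|\ge\gamma$.*

*(c) If $p_M=0$, then $\beta=1$ or $\|\nabla X\|\ge\frac1{16}$.*

*(d) On $W_t$, $t<\ell$, the gradients of $X$ and $Y$ lie in $W_{t+1}$.*

**Proof.** Let $\omega(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.

*The inner chain.* Put $\phi=2+\arctan$. For $y\in\mathbb R^k$, write $z_i=\sqrt k\,y_i$ and $z_0=1$, and define
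$$\Psi(y)=\frac1k\sum_{i=1}^k\big[\omega(z_{i-1})\phi(z_i)-\omega(-z_{i-1})\phi(-z_i)\big],\qquad \Gamma(y)=\omega\Big(\frac2k\sum_{i=1}^k\omega(z_i^2)-1\Big).$$
The function $\Psi$ is a variant of the chain in [2]. Both functions are tame, because the sums have tame terms that each involve at most two adjacent $z_i$. Also $|\Psi|\le4$. We have
$$\sqrt k\,\partial_i\Psi=\omega(z_{i-1})\phi'(z_i)+\omega(-z_{i-1})\phi'(-z_i)+\omega'(z_i)\phi(z_{i+1})+\omega'(-z_i)\phi(-z_{i+1}),$$
with the last two terms absent for $i=k$. All terms are nonnegative. If $\Gamma<1$, there is a first index with $|z_i|<1$, and at that index the sum is at least $\frac12$. Hence
$$\Gamma(y)<1\ \Longrightarrow\ \|\nabla\Psi(y)\|\ge\frac1{2\sqrt k}. \tag{5}$$
If $y$ is supported on its first $i<k/2$ coordinates, then $\nabla\Psi$ is supported on the first $i+1$, and both $\Gamma$ and $\nabla\Gamma$ vanish.

*The outer function.* Define $\chi$ by $\chi(1)=0$, $\chi'(t)=-\min\{|t|,1-t\}$ for $t\le1$, and $\chi'(t)=t-1$ for $t\ge1$. Put
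$$P(p)=\sum_{i=1}^M\chi(p_i)-\sum_{i=1}^{M-1}\omega(p_i+\tfrac12)\,\omega(2p_{i+1}).$$
Then $P(0)=M/4$ and $P\ge-M$. Omitting terms with an index outside $1,\dots,M$,
$$\partial_iP=\chi'(p_i)-\omega'(p_i+\tfrac12)\,\omega(2p_{i+1})-2\,\omega(p_{i-1}+\tfrac12)\,\omega'(2p_i).$$
Thus $\nabla P$ is $O(1)$-Lipschitz. The last two terms, with their signs, are nonpositive and vanish for $p_i\ge\frac12$. Consequently:

- $|\partial_iP|\ge\operatorname{dist}(p_i,\{0,1\})$, and $\partial_iP\le-|p_i|$ when $p_i\le\frac12$.
- $\partial_iP=0$ when $p_i=\dots=p_M=0$, and $\nabla P(o_j)=0$ for every $j$.

Every binary vector other than $o_0,\dots,o_M$ has a zero followed by a one, say at positions $i$ and $i+1$. Within distance $\frac18$ of such a vector, $\partial_iP\le-1$. With the first item, this gives
$$\min_{0\le j\le M}\|p-o_j\|\ge\tfrac18\ \Longrightarrow\ \|\nabla P(p)\|\ge\tfrac18. \tag{6}$$

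*Assembly.* For $j<M$, put $\beta_j=\omega(2-8\|p-o_j\|)$ and $\rho_j=\omega(2-4\|p-o_j\|)$. Define
$$\beta=\sum_j\beta_j,\qquad X=P+\tau\sum_j\beta_j\big[\Psi(y^j)-p_{j+1}\Gamma(y^j)\big],\qquad Y=\sum_j\rho_j\,\big(X-P(o_j)\big).$$
In each sum the supports have disjoint interiors, and each summand is tame. For $Y$ this uses $\nabla P(o_j)=0$. This proves (a). Choose $\tau$ so small that $\|\nabla(X-P)\|\le\frac1{16}$ and $\tau\|\nabla\Gamma\|\le1$. Then (6) gives (c).

In room $j$ we have $\rho_j=1$ and $\nabla\rho_j=0$, so $\nabla X=\nabla Y$. Where $\|p-o_j\|\ge\frac18$ in this room, (6) gives $\|\nabla X\|\ge\frac1{16}\ge\gamma$. In the rest of the room $\beta_j=1$, so
$$\frac{\partial X}{\partial p_{j+1}}\le-|p_{j+1}|-\tau\Gamma(y^j),\qquad \nabla_{y^j}X=\tau\nabla\Psi-\tau p_{j+1}\nabla\Gamma.$$
If $\Gamma(y^j)=1$, then $\|\nabla X\|\ge\tau$. Otherwise (5) gives
$$\frac{\tau}{2\sqrt k}\le\|\nabla_{y^j}X\|+|p_{j+1}|\le2\|\nabla X\|.$$
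This proves (b).

Finally, take a point of $W_t$ with $t=jk/2+i$. The cutoffs with index above $j$ vanish near it. The gradients of $P$ and of the other cutoffs involve only $p_1,\dots,p_j$. Since $\Gamma(y^j)$ and its gradient vanish, the only new coordinate in $\nabla X$ or $\nabla Y$ is $y^j_{i+1}$. This proves (d). ∎

### B.3. Hiding a Coordinate

If $A$ has a one-dimensional kernel, an arbitrarily small perturbation creates a new singular direction, to which alignment gives full weight. We choose that direction so as to cancel one coordinate of $d$.

**Lemma 4.** *Consider $T\ge2$ losses with Lipschitz gradients. Let $x$ be a coordinate with unit vector $e_x$, let $\Pi$ be a subspace of $\{x=0\}$, and let $\mathcal R\subset\Pi$ be closed. Suppose that $e_x^\top A=0$ on $\Pi\setminus\mathcal R$. Suppose also that the matrices $A(\theta)$, $\theta\in\mathcal R$, lie in a compact set $\mathcal K$ of matrices of rank $T-1$ satisfying*
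$$|\langle e_x,\operatorname{pol}(A)u\rangle|<|\langle v,u\rangle|\,\operatorname{dist}(e_x,\operatorname{range}A), \tag{7}$$
*where $v$ is a unit vector in $\ker A$.*

*Then there is a function $E$ of $\theta$ and one new coordinate $a$ such that, on $\Pi\times\mathbb R$, the gradient $\nabla E$ lies in $\operatorname{span}(e_x,e_a)$ and the aligned gradient of the losses $\mathcal L_i+E$ is orthogonal to $e_x$. The suprema of $|E|$ and $\|\nabla E\|$, and the Lipschitz constant of $\nabla E$, can be made arbitrarily small.*

**Proof.** *Step 1: perturbing the matrix.* Append a zero row for the coordinate $a$. Let $A$ range over a neighborhood of $\mathcal K$ in the manifold of rank-$(T-1)$ matrices with that row zero. Put
$$\tilde A=A+\delta(e_a+\mu e_x)u^\top.$$
For bounded $\mu$ and small $|\delta|$, the least eigenvalue of $\tilde A^\top\tilde A$ is simple. Its unit eigenvector $\tilde v$, signed so that $\langle\tilde v,u\rangle>0$, is smooth in $(\delta,\mu,A)$. Write $v$ for its value at $\delta=0$. Since $\tilde A\tilde v$ vanishes at $\delta=0$, we have $\tilde A\tilde v=\delta\zeta$ with $\zeta$ smooth.

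The eigenvector equation gives $\zeta^\top\tilde A(I-\tilde v\tilde v^\top)=0$ for $\delta\ne0$. By continuity, $\zeta$ is orthogonal to the range of $A$ at $\delta=0$. Differentiating $\tilde A\tilde v$ at $\delta=0$ gives $\zeta=\langle v,u\rangle(e_a+\mu e_x)+A\,\partial_\delta\tilde v$. Let $e_x^\perp$ be the component of $e_x$ orthogonal to the range of $A$, and let $\nu=\|e_x^\perp\|$. We conclude that
$$\zeta|_{\delta=0}=\langle v,u\rangle(e_a+\mu e_x^\perp)\ne0.$$

For small $\delta>0$, the matrix $\tilde A$ thus has full rank, and
$$\operatorname{pol}(\tilde A)=\frac{\zeta}{\|\zeta\|}\tilde v^\top+\tilde A\big(\tilde A^\top\tilde A+\tilde v\tilde v^\top\big)^{-1/2}\big(I-\tilde v\tilde v^\top\big).$$
The right side is smooth through $\delta=0$. Hence $F(\delta,\mu,A)=\langle e_x,\operatorname{pol}(\tilde A)u\rangle$ extends smoothly from $\delta>0$, with
$$F(0,\mu,A)=\langle e_x,\operatorname{pol}(A)u\rangle+\langle v,u\rangle\frac{\mu\nu^2}{\sqrt{1+\mu^2\nu^2}}.$$
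The last term has positive derivative in $\mu$ and tends to $\pm\langle v,u\rangle\nu$ as $\mu\to\pm\infty$.

By (7) and compactness, there are $\mu_0,\delta_0>0$ with the following property. For all $\delta\in[0,\delta_0]$ and $A\in\mathcal K$, the function $F$ has positive $\mu$-derivative on $[-\mu_0,\mu_0]$ and opposite signs at the endpoints. Let $\mu(\delta,A)$ be its unique zero there. By the implicit function theorem this zero is locally Lipschitz, and therefore Lipschitz on the compact set $[0,\delta_0]\times\mathcal K$. If $e_x^\top A=0$, then $\mu=0$ is a zero of $F$, so $\mu(\delta,A)=0$.

*Step 2: realizing the perturbation as a gradient.* Fix $\delta\in(0,\delta_0]$. On $\Pi\times\mathbb R$, define
$$q(\theta,a)=\frac1{1+a^2}\,\mu\Big(\frac{\delta}{1+a^2},A(\theta)\Big)\quad\text{for }\theta\in\mathcal R,$$
and $q=0$ otherwise. By continuity, $e_x^\top A=0$ on the boundary of $\mathcal R$ in $\Pi$, so $q$ vanishes there. Thus $q$ is bounded and Lipschitz, uniformly in $\delta$. Extend it to the hyperplane $\{x=0\}$ by orthogonal projection onto $\Pi\times\mathbb R$.

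Write a general point as $(b,x)$, with $b$ in this hyperplane, and let $\xi$ be a standard Gaussian vector in the hyperplane. We use the standard extension by averaging:
$$\bar q(b,x)=\mathbb E\,q(b+x\xi),\qquad E=\delta\big[\arctan a+\bar q(b,x)\sin x\big].$$
The function $\bar q$ is bounded, Lipschitz, and smooth for $x\ne0$. Its first derivatives are $\mathbb E\nabla q(b+x\xi)$ and $\mathbb E\langle\nabla q(b+x\xi),\xi\rangle$. Differentiating the Gaussian density shows that its second derivatives are $O(1/|x|)$.

Hence $\bar q\sin x$ has bounded first and second derivatives for $x\ne0$, and its gradient extends continuously to $x=0$ with value $q\,e_x$. Its gradient is therefore globally Lipschitz. These bounds may depend on the problem but not on $\delta$, so $E$ is as small as required when $\delta$ is small.

On $\mathcal R\times\mathbb R$, adding $E$ to every loss changes $A$ into the matrix $\tilde A$ of Step 1, with parameter $\delta/(1+a^2)$ and with $F=0$. On the rest of $\Pi\times\mathbb R$, every task gradient is orthogonal to $e_x$. In both cases $\hat g_0\perp e_x$. ∎

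### B.4. Proof of Theorem 3

Take $X,Y,\beta,\gamma$ from Lemma 3 and add a coordinate $x$. In both constructions below, $\Pi=\{x=0,\ p_M=0\}$, and $\mathcal R$ is the part of $\Pi$ in the rooms. The losses depend on $x$ only through $\beta\sin x$, so $e_x^\top A=0$ on $\Pi\setminus\mathcal R$.

**Two tasks.** Put $\eta=\gamma/2$ and
$$\mathcal L_{1,2}=\eta\,(X+\beta\sin x)\pm(Y+\beta\sin x).$$
On $\mathcal R$ we have $h=\nabla X+\beta e_x$ and $A=h(\eta u+u')^\top$, where $u'=(1,-1)^\top/\sqrt2$. This matrix has rank one, and
$$\operatorname{pol}(A)u=\frac{\eta}{\sqrt{1+\eta^2}}\frac h{\|h\|},\qquad |\langle v,u\rangle|=\frac1{\sqrt{1+\eta^2}},\qquad \operatorname{dist}(e_x,\operatorname{range}A)=\frac{\|\nabla X\|}{\|h\|}.$$
Condition (7) reads $\eta\beta<\|\nabla X\|$. It holds on the whole compact parameter set given by $\gamma\le\|\nabla X\|\le\sup\|\nabla Y\|$ and $0\le\beta\le1$.

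**Three tasks.** Add a further coordinate $z$, and put $\eta=\sqrt\gamma$. Define
$$f=X+\eta\beta\sin x,\qquad R=C_0+Y+\eta\beta\sin x,\qquad \varphi=\eta z+\beta\sin x,$$
where the absolute constant $C_0$ ensures $R\ge2$. The losses are
$$\mathcal L_i=f+3\sqrt2\,R\cos(\varphi+2\pi i/3), \tag{8}$$
and their average is $f$. The vectors
$$u,\qquad u'=\sqrt{2/3}\,\big(\cos(\varphi+2\pi i/3)\big)_i,\qquad u''=-\sqrt{2/3}\,\big(\sin(\varphi+2\pi i/3)\big)_i$$
are orthonormal. On $\mathcal R$ we have $\nabla R=\nabla f$, so
$$A=[a_1,a_2]\Big[\frac{u+3u'}{\sqrt{10}},\,u''\Big]^\top,\qquad a_1=\sqrt{10}\,(\nabla X+\eta\beta e_x),\qquad a_2=3R\,(\eta e_z+\beta e_x).$$
This matrix has rank two, and $|\langle v,u\rangle|=3/\sqrt{10}$. Also $\operatorname{pol}(A)u=d'/\sqrt{10}$, where $d'$ is the first column of $\operatorname{pol}[a_1,a_2]$. With $\nu=\operatorname{dist}(e_x,\operatorname{range}A)$, condition (7) becomes $|\langle e_x,d'\rangle|<3\nu$.

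Put $\varrho=\sqrt{\eta^2+\beta^2}$ and $e=a_2/\|a_2\|$. As in Lemma 1, $\langle a_1,a_2\rangle$ equals $\langle a_2,d'\rangle$ times the trace of the positive polar factor. That trace is at least $\|a_2\|$. Therefore
$$|\langle e,d'\rangle|\le\frac{|\langle a_1,e\rangle|}{\|a_2\|}\le\frac{\sqrt{10}\,\eta}{6\varrho}\le\frac\eta\varrho.$$
The component of $e_x$ orthogonal to $e$ has norm $\eta/\varrho$. Hence $|\langle e_x,d'\rangle|\le2\eta/\varrho$.

On the other hand, the vector
$$e_x-\frac\beta\eta e_z-\eta\beta\frac{\nabla X}{\|\nabla X\|^2}$$
is orthogonal to $a_1$ and $a_2$, and its inner product with $e_x$ is one. Since $\|\nabla X\|\ge\eta^2$, its squared norm is at most $1+2\beta^2/\eta^2\le2\varrho^2/\eta^2$. Thus
$$3\nu\ge\frac{3\eta}{\sqrt2\,\varrho}>\frac{2\eta}\varrho.$$
This proves (7) on a compact set of parameters $(\nabla X,\beta,R,\varphi\bmod2\pi)$ containing all values attained on $\mathcal R$.

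**The chain.** In both constructions, Lemma 3(c) gives $\|g_0\|\ge\eta/16$ on $\Pi$. Add the function $E$ of Lemma 4 to every loss, with its three bounds at most $\eta/32$. Let $V_t$ be the span of $W_t$, $e_a$ and, for three tasks, $e_z$.

On $V_t$ with $t<\ell$, every task gradient lies in $V_{t+1}\oplus\mathbb Re_x$ by Lemmas 3(d) and 4. The aligned gradient is a linear combination of the task gradients and is orthogonal to $e_x$, so it lies in $V_{t+1}$. This is a chain of length $Mk/2$ at level $\eta/40$.

For $T>3$, replace $2\pi i/3$ in (8) by $2\pi i/T$ and keep the same $E$. For all $T\ge3$, the averages of $\cos$, $\sin$ and $\cos\sin$ over these angles are zero, and those of $\cos^2$ and $\sin^2$ are $\frac12$. Thus $g_0$ and $AA^\top$ do not depend on $T$. By (1), neither does $d$, and the same chain works.

**Scaling.** Let $\vartheta=\eta$ for two tasks and $\vartheta=1$ otherwise. Each loss is $\vartheta X$ plus a tame function. Add a common constant to make the losses nonnegative. For an absolute constant $C_1$, the problem then belongs to
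$$\mathcal P_T\big(C_1,\ C_1(1+\vartheta M),\ C_1\big).$$
Rescale the parameters and the losses so that the smoothness bound becomes $\Lambda$ and the level becomes $\varepsilon$. With $K'=40C_1/\eta$, the result lies in $\mathcal P_T(\Lambda,\Delta,B)$ provided that
$$K'\le B/\varepsilon,\qquad K'^2(1+\vartheta M)\le N. \tag{9}$$

Suppose that $K$ exceeds a sufficiently large absolute constant. Choose the largest even $k$ for which $K'\le(K-1)/4$. Then $K'=\Theta(K)$ and $K'^2\le N/8$. The choice $M=\lfloor N/(2\vartheta K'^2)\rfloor\ge4$ satisfies (9).

- For two tasks, $k=\Theta(K^2)$ and $M=\Theta(N/K)$. The chain has length $\Theta(NK)$.
- For three or more, $k=\Theta(K^4)$ and $M=\Theta(N/K^2)$. The chain has length $\Theta(NK^2)$.

For the remaining, bounded values of $K$, let every loss equal $4+\Psi$. The dissimilarity is zero, and $\hat g_0$ is parallel to $\nabla\Psi$. By (5), the spans of the first $t$ coordinates form a chain of length $k/2$ at level $1/(4\sqrt k)$. For $N\ge N_0$, rescaling permits $k=\Theta(N)$.

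Lemma 2 completes the proof in all cases. ∎

## C. Synthetic Examples

**Proof of Proposition 1.** Here $g_0=(x,y)$ and $h=(1,0)$. For $y>0$, put $\varrho=\sqrt{x^2+(y+1)^2}$. Direct multiplication gives
$$[g_0,h]=\frac1\varrho\begin{pmatrix}x&y+1\\y+1&-x\end{pmatrix}\cdot\frac1\varrho\begin{pmatrix}x^2+y^2+y&x\\x&y+1\end{pmatrix}.$$
The first factor is orthogonal. The second is symmetric with positive trace and determinant $y$, so it is positive definite. Hence $d=(x,y+1)/\varrho$.

Moreover, $\sigma_{\min}(A)\le\|A^\top e_y\|=y$. When $x\ne0$, a step therefore moves toward $(0,-1)$ and reduces $y$ by less than $y$. It follows that $y$ stays positive and $x/(1+y)$ is conserved. Thus $\|g_0\|\ge|x|\ge|x_0|/(1+y_0)$. ∎

**Proof of Proposition 2.** Choose a unit vector $e$ that is not an eigenvector of $J^\top J$. Let $b_1,b_2$ be an orthonormal basis with $b_1$ parallel to $J^\top Je$. Then $e=cb_1+sb_2$ with $s\ne0$. Put $t_i=\langle b_i,H\rangle$ and
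$$\mathcal L_{1,2}=4+(c\arctan t_1+s\arctan t_2)\pm(-s\arctan t_1+c\arctan t_2).$$
In this basis, the $H$-gradients of the average and of the half-difference form the matrix
$$\begin{pmatrix}(1+t_1^2)^{-1}&0\\0&(1+t_2^2)^{-1}\end{pmatrix}\begin{pmatrix}c&-s\\s&c\end{pmatrix}.$$
Its polar factor is the rotation on the right, whose first column is $e$. Every update is therefore a multiple of $Je$. On the line $\mathbb RJe$, the representation is parallel to $b_1$, so $t_2=0$. Hence $\|g_0\|\ge\sigma_{\min}(J)\,|s|>0$ on that line. ∎
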